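# A sharp stability threshold for the accelerated randomized Bregman-Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated randomized Bregman-Kaczmarz method (ARBK) draws rows with probabilities proportional to their squared norms, but its long step $1/(m\theta_k)$ was designed for uniform sampling. We ask which sampling probabilities a given long step tolerates. After replacing $m$ by a parameter $\nu$, we determine the exact critical value $\nu_c$ from an explicit $m\times m$ matrix. The mean square error stays bounded for $\nu>\nu_c$ and, for almost every right hand side, grows exponentially for $\nu<\nu_c$. The threshold is the same for minimum norm and for sparse solutions. It follows that ARBK with row-norm sampling diverges in mean square on large Gaussian $m\times n$ matrices for $m\le n\le(16-\varepsilon)m^2\log m$, and both ends of this range are asymptotically sharp. We also show that rescaling a single equation of a generic system makes the minimum norm version diverge almost surely.

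## I. Introduction

We study row-action methods for a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
with nonzero rows $a_i^\top$. A 1-strongly convex function $f:\mathbb R^n\to\mathbb R$ selects the solution
$$\hat x=\operatorname*{argmin}\{f(x):Ax=b\}.\tag{2}$$
Tondji, Lorenz and Necoara [1] obtain their method ARBK by applying accelerated coordinate descent to the dual of (2). The method combines two ingredients of different origin. Rows are drawn with the Kaczmarz probabilities $p_i=\|a_i\|^2/\|A\|_F^2$, while the long step $1/(m\theta_k)$ comes from a method with uniform sampling. This raises the question of this paper: *for which sampling probabilities is a given long step stable?*

We answer it for the long steps $1/(\nu\theta_k)$ and the objectives
$$f(x)=\tfrac12\|x\|^2+h(x),\qquad h\text{ convex and }L\text{-Lipschitz}.\tag{3}$$
This class contains $h=0$, the sparse case $h=\lambda\|\cdot\|_1$, and the group and nuclear norm penalties.

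### A. Related work

Row-norm sampling goes back to Strohmer and Vershynin [3] and was used for sparse solutions in [4]. Without acceleration, the scaling of the equations changes the speed of the method [5] but does not destroy convergence. The $\mathcal O(1/k^2)$ rate in [1, Theorem IV.5] is stated for row-norm sampling and is deduced from [6], where the sampling is uniform. The journal version [2, Theorem 4.5] states the rate for uniform probabilities only. Liu and Wright [7] also restrict their analysis to uniform sampling. Accelerated methods for nonuniform sampling adapt their steps to the probabilities [8], [9], [10].

For quadratic objectives, the standard sufficient condition on the long step involves the statistical condition number $\bar\nu$ defined in (4) below [11], [12], [13], [14]. The constant-coefficient recursion that we study also appears in Varre and Flammarion [14], who give sufficient step sizes for it. Paquette and Paquette [15] compute a threshold for a high-dimensional diffusion model of stochastic momentum, which in our notation corresponds to $\nu=\operatorname{rank}A$. Examples in which stochastic Nesterov methods with constant parameters diverge are given in [16], [17]. Deciding mean square stability by a positive operator and a Lyapunov equation is a classical technique [18]. We solve that equation in closed form for an arbitrary finite system.

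### B. Contribution

To our knowledge, the following results are new.

- We identify the exact stability threshold $\nu_c$ and show that it does not depend on $h$ (Theorem IV.4).
- We bound $\nu_c$ from both sides. The threshold lies below $\bar\nu$, and it can be smaller by a factor of order $\sqrt{\operatorname{rank}A}$. For independent rows, the method of [1] is unstable once $\sum_i1/p_i>(m+\frac12)^2$.
- We prove almost sure divergence after rescaling one equation (Theorem IV.9).
- We locate both stability transitions for Gaussian matrices (Theorem V.3).

In particular, the rate in [1, Theorem IV.5] does not hold for the sampling stated there. The uniform version in [2] is not affected.

### C. Outline

Section II fixes the notation. Section III rewrites the method in momentum form and defines $\nu_c$. Section IV contains the convergence and divergence results, Section V treats Gaussian matrices, and Section VI concludes.

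## II. Notation and basic notions

We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\mathbf e_i$ for coordinate vectors. The letters $c,C$ denote positive constants that may change from line to line.

Let $u_i=a_i/\|a_i\|$, let $\mathcal X$ be the row space of $A$, and assume $r=\dim\mathcal X\ge2$. We also assume that $A$ is *connected*: its rows cannot be split into two nonempty, mutually orthogonal groups.

For probabilities $p_i>0$, define on $\mathcal X$
$$M=\sum_ip_iu_iu_i^\top,\qquad v_i=M^{-1/2}u_i,\qquad \ell_i=\|v_i\|^2 .$$
The eigenvalues $\mu_1,\dots,\mu_r$ of $M$ lie in $(0,1)$. The numbers $p_i\ell_i\le1$ are the leverage scores of the matrix with rows $\sqrt{p_i}\,u_i^\top$. They sum to $r$, and $\ell_i=1/p_i$ if the rows are independent. We put
$$\tilde\nu=\max_{\|E\|_F=1}\sum_ip_i\langle v_i,Ev_i\rangle^2,\qquad \bar\nu=\lambda_{\max}\Big(\sum_ip_i\ell_iv_iv_i^\top\Big).\tag{4}$$

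The conjugate $f^*$ has a 1-Lipschitz gradient. For $x=\nabla f^*(x^*)$, the Bregman distance to $\hat x$ is
$$F(x^*):=D_f^{x^*}(x,\hat x)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)\ \ge\ \tfrac12\|x-\hat x\|^2 .$$
Under (3) we have $x^*-x\in\partial h(x)$, and therefore
$$\|\nabla f^*(x^*)-x^*\|\le L.\tag{5}$$

**Definition II.1.** The right hand side $b$ is *exceptional* if for every $i$ there is $\tau\in\mathbb R$ with $A\nabla f^*(\tau a_i)=b$.

In the exceptional case, any single equation already determines $\hat x$. The exceptional vectors lie on a Lipschitz curve, so they form a null set in the range of $A$. For $h=0$, only $b=0$ is exceptional.

## III. Momentum form and the critical parameter

The method of [1], started at zero, is the case $\nu=m$, $p_i=\|a_i\|^2/\|A\|_F^2$ of the following algorithm.

> **Algorithm 1: ARBK$(p,\nu)$, $\nu\ge1$.** Set $x_0^*=t_0=0$ and $\theta_0=1/\nu$. For $k=0,1,\dots$:
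>
> 1. $c_k=(1-\theta_k)x_k^*+\theta_kt_k$.
> 2. Draw $i=i_k$ from $p$ and set $g_k=\dfrac{\langle a_i,\nabla f^*(c_k)\rangle-b_i}{\|a_i\|^2}\,a_i$.
> 3. $t_{k+1}=t_k-g_k/(\nu\theta_k)$.
> 4. $x_{k+1}^*=c_k-g_k$ and $x_{k+1}=\nabla f^*(x_{k+1}^*)$.
> 5. $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

The last line gives $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$ and $\frac12\le\theta_{k+1}^{-1}-\theta_k^{-1}\le1$. Hence
$$\frac1{k+\nu}\le\theta_k\le\frac2{k+2\nu}.\tag{6}$$

Let $e_k=c_k-A^\dagger b$, $w_k=c_k-x_k^*$ and $s_k=(e_k,w_k)\in\mathcal X^2$. Since $w_k=\theta_k(t_k-x_k^*)$, substitution yields
$$w_{k+1}=\beta_kw_k-\gamma_kg_k,\qquad e_{k+1}=e_k-g_k+w_{k+1},\tag{7}$$
where
$$\beta_k=\sqrt{1-\theta_{k+1}}\,(1-\theta_k)\to1,\qquad \gamma_k=\sqrt{1-\theta_{k+1}}\,(\nu^{-1}-\theta_k)\to\gamma:=1/\nu .$$
Write $\Pi_i=u_iu_i^\top$. By (5), $\|g_k-\Pi_{i_k}e_k\|\le L$. We therefore compare (7) with the *limit recursion* $\sigma_{k+1}=T_{i_k}\sigma_k$, where
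$$T_i(e,w)=\big(e+w-(1+\gamma)\Pi_ie,\ \ w-\gamma\Pi_ie\big).$$

**Lemma III.1.** Assume (3). For every $N\in\mathbb N$ and $\varepsilon>0$ there are $k_0$ and $C$ such that, along every index sequence,
$$\|s_{k+j}-T_{i_{k+j-1}}\cdots T_{i_k}s_k\|\le\varepsilon\|s_k\|+CL\qquad(k\ge k_0,\ 1\le j\le N).$$
Moreover, $\|s_{k+1}\|\le C(\|s_k\|+L)$ for all $k$.

*Proof.* By (7), $\|s_{k+1}-T_{i_k}s_k\|\le\varepsilon_k\|s_k\|+CL$ with deterministic $\varepsilon_k\to0$. Iterate this at most $N$ times. ∎

We now define the threshold. For $\eta,x,y>0$ let
$$\kappa_\eta(x,y)=\Big(x+y-\frac4{\eta^{-1}+x^{-1}+y^{-1}}\Big)^{-1}=\frac{xy+\eta(x+y)}{xy(x+y)+\eta(x-y)^2}.\tag{8}$$

**Definition III.2.** Put $\eta=1/(2\nu+1)$. Let $\mathcal K$ act on matrices on $\mathcal X$ by multiplying the $(a,b)$ entry, in an orthonormal eigenbasis of $M$, by $\kappa_\eta(\mu_a,\mu_b)$. We denote by $\rho(\nu)$ the largest eigenvalue of the $m\times m$ matrix
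$$K_{ij}=\sqrt{p_ip_j}\,\langle\Pi_i,\mathcal K\Pi_j\rangle .$$

**Lemma III.3.**

(a) The matrix $K$ is positive semidefinite, entrywise nonnegative and irreducible. The map $\mathcal K$ preserves positive definiteness.

(b) We have $(K\sqrt p)_i=\sqrt{p_i}\,(\frac12+\eta\ell_i)$.

(c) The function $\rho$ is continuous and strictly decreasing, it tends to $\frac12$, and there is a unique $\nu_c>1$ with $\rho(\nu_c)=1$.

*Proof.* Let $(\psi_x,\chi_x)$ solve the differential equations
$$\dot\psi=2\eta\chi-x\psi,\qquad \dot\chi=-x\psi,\qquad \psi(0)=\chi(0)=1.$$
Both functions decay exponentially. Let $I,J,J',Y$ be the integrals over $[0,\infty)$ of $\psi_x\psi_y$, $\chi_x\psi_y$, $\psi_x\chi_y$ and $\chi_x\chi_y$. Integrating the derivatives of these four products gives
$$(x+y)I-2\eta(J+J')=1,\qquad xJ'+yJ=1,$$
$$xI+yJ-2\eta Y=1=yI+xJ'-2\eta Y .$$
The last three equations give $2yJ=1+(y-x)I$ and $2xJ'=1-(y-x)I$. Inserting these in the first, we find
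$$\kappa_\eta(x,y)=\int_0^\infty\psi_x(t)\psi_y(t)\,dt.\tag{9}$$
Thus $\mathcal KQ=\int_0^\infty\psi_M(t)Q\psi_M(t)\,dt$, with $\psi_M(0)$ the identity, and $\mathcal K$ preserves positive definiteness. Also
$$\langle\Pi_i,\mathcal K\Pi_j\rangle=\int_0^\infty\langle u_i,\psi_M(t)u_j\rangle^2dt$$
is nonnegative, and it is positive if $\langle u_i,u_j\rangle\ne0$. Since $A$ is connected, $K$ is irreducible.

For $\varphi\in\mathbb R^m$ and $Q_\varphi=\sum_ip_i\varphi_i\Pi_i$ we have
$$\sum_{i,j}K_{ij}\sqrt{p_ip_j}\,\varphi_i\varphi_j=\langle Q_\varphi,\mathcal KQ_\varphi\rangle=\sum_{a,b}\kappa_\eta(\mu_a,\mu_b)(Q_\varphi)_{ab}^2\ge0.\tag{10}$$
This proves (a). Next, $x\kappa_\eta(x,x)=\frac12+\eta/x$ gives $\mathcal KM=\frac12I+\eta M^{-1}$, which is (b).

Since $\kappa_\eta$ increases strictly with $\eta$, (10) shows that $\rho$ is continuous and strictly decreasing. By (a) and (b),
$$\tfrac12+\eta r\le\rho(\nu)\le\tfrac12+\eta\max_i\ell_i .$$
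Hence $\rho(1)\ge\frac76$ and $\rho(\nu)\to\frac12$, which proves (c). ∎

## IV. Convergence and divergence results

We begin with three lemmas. The first shows that a large state is visible in the primal iterates. It uses the following fact:
$$\text{if }e\in\mathcal X\text{ and }\Pi_ie\text{ is the same for all }i,\text{ then }e=0.\tag{11}$$
Indeed, two nonparallel rows force the common value to be zero, and the rows span $\mathcal X$.

**Lemma IV.1.** Write $\sigma_k=(\bar e_k,\bar w_k)$ for the limit recursion started at $s$. Then $\mathbb E\|\bar e_1\|^2\ge c\|s\|^2$. Under (3), for all large $k$,
$$\mathbb E\big[\|x_{k+2}-\hat x\|^2\mid i_0,\dots,i_{k-1}\big]^{1/2}\ge c\|s_k\|-C.\tag{12}$$

*Proof.* If $e+w-(1+\gamma)\Pi_ie=0$ for all $i$, then $e=0$ by (11), and so $w=0$. This proves the first claim. Since $\bar e_2-\bar w_2=(I-\Pi_{i_1})\bar e_1$, we also have
$$\mathbb E\|\bar e_2-\bar w_2\|^2=\mathbb E\langle\bar e_1,(I-M)\bar e_1\rangle\ge c\|s\|^2.$$
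Now use $x_k^*-A^\dagger b=e_k-w_k$, (5) and Lemma III.1. ∎

**Lemma IV.2.** If $\nu>\nu_c$, there is $N$ with $\mathbb E\|\sigma_N\|^2\le\frac1{16}\|\sigma_0\|^2$ for all $\sigma_0$. If $\nu<\nu_c$, there is $N$ with $\mathbb E\|\sigma_N\|^2\ge16\|\sigma_0\|^2$ for all $\sigma_0$.

*Proof.* Let $(\sqrt{p_i}\varphi_i)_i$ be a positive Perron vector of $K$, and put $Q=Q_\varphi\succ0$ and $R=\mathcal KQ\succ0$. The eigenvalue equation reads $u_i^\top Ru_i=\rho\varphi_i$. Hence
$$\sum_ip_i\Pi_iR\Pi_i=\rho Q.\tag{13}$$
Let $P$ be the symmetric solution of $(2\nu+1)P+PM^{-1}+M^{-1}P=2R$, and put $B=R-PM^{-1}$. By the first form of (8), $Q=RM+MR-2P$. Consequently
$$B+B^\top=(2\nu+1)P,\qquad BM-RM=-P,\qquad BM+MB^\top=Q.\tag{14}$$

For $s=(e,w)$ put $z=e-(\nu+1)w$ and
$$V(s)=\nu z^\top Pz+2\nu z^\top Bw+\nu^2w^\top Rw .$$
The map $T_i$ sends $(z,w)$ to $(z+w,\ w-\Pi_ie/\nu)$. With (13), we get
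$$\sum_ip_iV(T_is)-V(s)=2\nu z^\top Pw+\nu w^\top Pw+2\nu w^\top Bw-2(z+w)^\top BMe-2\nu w^\top RMe+\rho\,e^\top Qe .$$
Substitute $z=e-(\nu+1)w$. By (14), all terms containing $w$ cancel and $(\rho-1)e^\top Qe$ remains. Therefore
$$\mathbb EV(\sigma_N)=V(\sigma_0)+(\rho-1)\sum_{k<N}\mathbb E[\bar e_k^\top Q\bar e_k].\tag{15}$$
Let $\mathcal Z$ be the set of $\sigma_0$ for which the series in (15) converges. It is a subspace, and it is invariant under every $T_i$ because $p_i>0$. By Lemma IV.1, $\mathbb E\|\sigma_k\|^2\to0$ for $\sigma_0\in\mathcal Z$.

*The case $\rho<1$.* The mean map $\bar T=\sum_ip_iT_i$ splits into $2\times2$ blocks with determinant $1-\mu_a$ and trace $2-(1+\gamma)\mu_a$. Its spectral radius is therefore less than one. The vectors $T_is-\bar Ts$ have $z=0$, so $V$ is nonnegative on them, and
$$V(\bar Ts)\le\sum_ip_iV(T_is)\le V(s).$$
Thus $V(s)\ge\lim_kV(\bar T^ks)=0$. Now (15) gives $\mathcal Z=\mathcal X^2$, and the claim follows since the dimension is finite.

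*The case $\rho>1$.* Letting $N\to\infty$ in (15) shows that $V\le0$ on $\mathcal Z$. For $s=(e,w)\in\mathcal Z$, the vector $T_is-T_js\in\mathcal Z$ has $z=0$, so
$$0\ge V(T_is-T_js)=(\Pi_ie-\Pi_je)^\top R\,(\Pi_ie-\Pi_je).$$
By (11), $e=0$. The same argument applied to $T_is=(w,w)$ gives $w=0$. Hence $\mathcal Z=\{0\}$, and $\mathbb EV(\sigma_N)$ increases to infinity for every $\sigma_0\ne0$. By monotonicity and compactness, it does so uniformly on the unit sphere. Since $V\le C\|\cdot\|^2$, the claim follows. ∎

For $h\neq0$, the limit recursion describes the method only far from the solution. The next lemma shows that the method gets there with positive probability.

**Lemma IV.3.** If $b$ is not exceptional, then the supremum of $\|s_k\|$ over all $k$ and all index sequences is infinite.

*Proof.* Suppose not. Then $c_k$ and $x_k^*$ are uniformly bounded. Fix a history up to time $k$ and use only row $i$ afterwards. Then $(I-\Pi_i)t_l$ is constant for $l\ge k$, and $(I-\Pi_i)(x_l^*-t_l)$ is multiplied by $1-\theta_l$ in each step. By (6), $(I-\Pi_i)x_l^*\to(I-\Pi_i)t_k$.

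So $(I-\Pi_i)t_k$ is uniformly bounded for every $i$. As $r\ge2$, the same holds for $t_k$. It follows that
$$\|g_k\|=\nu\theta_k\|t_{k+1}-t_k\|\le C\theta_k,$$
whichever row is drawn at time $k$. Hence $A\nabla f^*(c_k)\to b$ along every index sequence. Along the constant sequence $i,i,\dots$, the vectors $c_k$ are bounded multiples of $a_i$. A cluster point gives $A\nabla f^*(\tau a_i)=b$, so $b$ is exceptional. ∎

**Theorem IV.4.** Let $f$ have the form (3), and let $x_k$ be generated by ARBK$(p,\nu)$.

(a) If $\nu>\nu_c$, then $\sup_k\mathbb E\|x_k-\hat x\|^2<\infty$. For $h=0$, this error converges to zero linearly.

(b) If $\nu<\nu_c$ and $b$ is not exceptional, there is $q>1$ such that $\mathbb E\|x_k-\hat x\|^2\ge q^k$ for all large $k$.

*Proof.* (a) Lemmas III.1 and IV.2 and Minkowski's inequality give
$$\|s_{k+N}\|_{L^2}\le\tfrac12\|s_k\|_{L^2}+CL$$
for large $k$. Both claims follow, the second with $L=0$.

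(b) In the same way, $\|s_{k+N}\|_{L^2}\ge3\|s_k\|_{L^2}-CL$ for $k\ge k_0$. This remains true conditionally on any history of length at most $k$. Only finitely many histories are shorter than $k_0$. So Lemma IV.3 provides a history of length $k_1\ge k_0$ with $\|s_{k_1}\|>CL$, and this history has positive probability. Conditionally on it,
$$\|s_{k_1+lN}\|_{L^2}\ge2^l\|s_{k_1}\|\qquad(l\ge0).$$
The last assertion of Lemma III.1 extends the growth to the intermediate times, and (12) transfers it to $x_k$. ∎

The threshold can be estimated without forming $K$.

**Theorem IV.5.** It holds that
$$r\ \le\ \Big(\sum_ip_i\ell_i^2\Big)^{1/2}\ \le\ \nu_c+\tfrac12\ \le\ \tilde\nu\ \le\ \bar\nu\ \le\ \max_i\ell_i .$$
In particular, $\nu_c\ge r-\frac12$ for every $p$, with equality if and only if all $\ell_i$ are equal.

*Proof.* The first inequality follows from $\sum_ip_i\ell_i=r$. For the next two, let $\nu=\nu_c$, so that $\nu_c+\frac12=1/(2\eta)$. Since $0\preceq K\preceq I$, Lemma III.3(b) gives
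$$0\ge\langle\sqrt p,(K^2-K)\sqrt p\rangle=\sum_ip_i\big(\eta\ell_i+\tfrac12\big)\big(\eta\ell_i-\tfrac12\big)=\eta^2\sum_ip_i\ell_i^2-\tfrac14 .$$
This is the second inequality. Next, by (8),
$$\kappa_\eta(x,y)-\frac1{x+y}=\frac{4\eta xy}{(x+y)\,[xy(x+y)+\eta(x-y)^2]}\le\frac\eta{xy}.$$
The kernel $1/(x+y)$ is the limit $\nu\to\infty$, so its matrix $K$ has largest eigenvalue $\frac12$. The kernel $1/(xy)$ yields the Gram matrix of the matrices $\sqrt{p_i}\,v_iv_i^\top$, whose largest eigenvalue is $\tilde\nu$. By (10), $1\le\frac12+\eta\tilde\nu$, which is the third inequality. The last two follow from $\langle v_i,Ev_i\rangle^2\le\ell_i\|Ev_i\|^2$ and $\sum_ip_iv_iv_i^\top=I$. ∎

**Corollary IV.6.** Let $A$ be connected with independent rows, and suppose that
$$\|A\|_F^2\sum_i\|a_i\|^{-2}>\big(m+\tfrac12\big)^2.\tag{16}$$
Then the mean square error of the method of [1] grows exponentially for every $f$ of the form (3) and every non-exceptional $b$.

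*Proof.* The left side of (16) equals $\sum_i1/p_i=\sum_ip_i\ell_i^2$, so $m<\nu_c$. ∎

The left side of (16) is always at least $m^2$, so a small spread of the row norms suffices. For $m=2$, condition (16) says that one row is more than twice as long as the other.

The next example shows that the known condition $\nu\ge\bar\nu$ can be far from necessary.

**Example IV.7.** Take orthonormal vectors $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_d$ with $d\ge2$. Let the rows and their probabilities be given by the law of
$$u=\begin{cases}c\,\mathbf e_*\pm\varepsilon d^{1/2}\mathbf e_j&\text{with probability }1-1/d,\\ c'\mathbf e_*\pm\varepsilon d^{1/2}\mathbf e_0\pm\varepsilon d^{3/4}\mathbf e_j&\text{with probability }1/d.\end{cases}$$
Here $j\in\{1,\dots,d\}$ and the signs are uniform and independent, $\varepsilon$ is small, and $c,c'>0$ normalize $u$. Then $M$ is diagonal, with $M_{00}=\varepsilon^2$ and $\varepsilon^2\le M_{jj}\le2\varepsilon^2$.

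The vector $v=M^{-1/2}u$ has at most three nonzero entries, and each entry has fourth moment at most $2d$. So $\langle v,Ev\rangle^2\le9\sum_{a,b}E_{ab}^2v_a^2v_b^2$, which gives $\nu_c\le\tilde\nu\le18d$. On the other hand, $\bar\nu\ge\mathbb E[\|v\|^2v_0^2]\ge d^{3/2}/2$.

For $\nu\ge\bar\nu$, the accelerated rate holds for every objective. This follows from the argument of [6] in the norm used in [11], [12]. We include it because it repairs the method and is needed in Section V.

**Theorem IV.8.** Let $f$ be 1-strongly convex, $\nu\ge\bar\nu$ and $\hat x^*\in\partial f(\hat x)\cap\mathcal X$. Then, for $k\ge1$,
$$\mathbb E\,D_f^{x_k^*}(x_k,\hat x)\le\frac{4\nu(\nu-1)F(0)+2\nu\langle\hat x^*,M^{-1}\hat x^*\rangle}{(k-1+2\nu)^2}.$$

*Proof.* Put $d_k=\nabla F(c_k)$, so that $g_k=\Pi_{i_k}d_k$. Put $U_k=\frac\nu2\langle t_k-\hat x^*,M^{-1}(t_k-\hat x^*)\rangle$, and let $\mathbb E_k$ be the expectation over $i_k$. Smoothness, convexity and (4) give, in this order,
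$$\mathbb E_kF(x_{k+1}^*)\le F(c_k)-\tfrac12\langle d_k,Md_k\rangle,$$
$$F(c_k)\le(1-\theta_k)F(x_k^*)+\theta_k\langle d_k,t_k-\hat x^*\rangle,$$
$$\mathbb E_kU_{k+1}\le U_k-\frac{\langle d_k,t_k-\hat x^*\rangle}{\theta_k}+\frac{\bar\nu}{2\nu\theta_k^2}\langle d_k,Md_k\rangle .$$
Hence
$$\mathbb E_k\big[\theta_k^{-2}F(x_{k+1}^*)+U_{k+1}\big]\le(1-\theta_k)\theta_k^{-2}F(x_k^*)+U_k.$$
Telescope this inequality and use (6). ∎

Since $\bar\nu\le1/\min_ip_i$, row-norm sampling is always safe with $\nu=\|A\|_F^2/\min_i\|a_i\|^2$.

Divergence in mean square may be caused by rare index sequences. We now show that poor scaling also destroys individual runs. Under row-norm sampling, the probabilities in the next theorem arise when the first equation is multiplied by a large constant.

**Theorem IV.9.** Let $\nu>1$, and let no two rows be parallel or orthogonal. Fix positive $q_2,\dots,q_m$ with sum one, and let $p_1=1-\pi$ and $p_j=\pi q_j$ for $j\ge2$. For all sufficiently small $\pi>0$, the event
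$$\limsup_{k\to\infty}\|x_k-\hat x\|^{1/k}>1$$
has positive probability for every $f$ of the form (3) and every non-exceptional $b$. If $h=0$ and $\hat x$ is not a multiple of a row, it has probability one.

*Proof.* Steps 1 to 3 concern the limit recursion. The constants $C,\Lambda,\delta,\Gamma$ in these steps do not depend on $\pi$.

*Step 1: one iteration changes the norm by a bounded factor.* Every $T_j$ maps into the closed cone
$$\mathcal C=\{(e,w):\langle u_i,e-w\rangle=0\text{ for some }i\}.$$
The kernel of $T_j$ is spanned by $(u_j,\gamma u_j)$. This vector is not in $\mathcal C$, because $\gamma<1$ and no two rows are orthogonal. So there is $\Lambda$ with $\big|\log(\|T_js\|/\|s\|)\big|\le\Lambda$ on $\mathcal C\setminus\{0\}$.

*Step 2: the state after a round.* A *round* consists of $\tau-1$ steps with row 1, followed by one step with a row $j\ne1$. Here $\tau$ is geometric with parameter $\pi$, and $j$ is independent of $\tau$ with law $(q_j)$. Denote the components along and orthogonal to $u_1$ by $\parallel$ and $\perp$. Call a state *good* if $\|s^\perp\|\ge\delta\|s\|$ and *very good* if $\|w^\perp\|\ge\delta\|s\|$, where $\delta$ is fixed below.

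Start a round at $s=(e,w)\in\mathcal C\setminus\{0\}$. The state $s'=(e',w')$ before its last step satisfies
$$e'^\perp=e^\perp+(\tau-1)w^\perp,\qquad w'^\perp=w^\perp .$$
For $\tau\ge2$ it also satisfies
$$e'^\parallel=w'^\parallel=(1-\gamma)^{\tau-2}(w^\parallel-\gamma e^\parallel).$$
Let $\Gamma>\nu$. Call $\tau\ge2$ *regular* if $\|e'^\perp\|\ge\Gamma\|w^\perp\|$ and one of $\|e'^\parallel\|$, $\|e'^\perp\|$ is at least $\Gamma$ times the other.

The first condition fails on an interval of at most $2\Gamma+1$ integers. On either side of this interval, increasing $\tau$ by one multiplies $\|e'^\parallel\|/\|e'^\perp\|$ by at most $(1-\gamma)/(1-1/\Gamma)<1$. (If $s^\perp=0$, every $\tau\ge2$ is regular.) So the number of irregular values is bounded independently of $s$.

For regular $\tau$, the unit vector $s'/\|s'\|$ lies within $\mathcal O(1/\Gamma)$ of a state of one of two types.

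- The first type is $\pm(u_1,u_1)/\sqrt2$. Its image under $T_j$ has $w^\perp=\mp\gamma\langle u_j,u_1\rangle u_j^\perp/\sqrt2\ne0$ for every $j\ne1$.
- The second type is $(v,0)$ with a unit vector $v\in\mathcal X$ orthogonal to $u_1$. Its image has $e-(\nu+1)w=v$, so its $\perp$ part is nonzero for every $j$. The image also has $w^\perp=-\gamma\langle u_j,v\rangle u_j^\perp\ne0$ for some $j\neq1$.

By compactness, we can fix $\delta$ and $\Gamma$ so that a regular round ends in a good state for every $j$ and in a very good state for some $j$. Thus, from any start and for small $\pi$, a round ends in a good state with probability at least $1-C\pi$. It ends in a very good state with probability at least $q_*:=\frac12\min_jq_j$.

*Step 3: the gain of a round.* Let $\alpha=\|e^\perp\|$ and $\omega=\|w^\perp\|$, and suppose $D=\alpha+\omega/\pi>0$. We claim that
$$\mathbb P(\|s'\|\le\varepsilon D)\le12\varepsilon\qquad(0<\varepsilon\le\tfrac14).$$
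The event requires $0<\omega\le\varepsilon D$ and $|\alpha-(\tau-1)\omega|\le\varepsilon D$. This leaves at most $3\varepsilon D/\omega$ values of $\tau$. If $\alpha\le\omega/\pi$, then $D\le2\omega/\pi$, and each value has probability at most $\pi$. Otherwise $D\le2\alpha$, and each such value $t$ satisfies $t\ge\alpha/(2\omega)$, so its probability is at most $1/t\le2\omega/\alpha$. The claim follows in both cases, and it implies $\mathbb E\log\|s'\|\ge\log D-C$.

Together with Step 1, this bounds the expected increase of $\log\|s\|$ in one round from below by

- $\log(1/\pi)-C$ from a very good state,
- $-C$ from a good state,
- $-\Lambda/\pi$ from any state.

By Step 2, every round after the first has expected increase at least $q_*\log(1/\pi)-C$. Fix $\pi$ so small that this exceeds 1. Take enough rounds for the total expected increase to exceed 3, and truncate their total duration at a large $N$. By Step 1, we obtain a stopping time $\zeta\le N$ with
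$$\mathbb E\log\|\sigma_\zeta\|\ge\log\|\sigma_0\|+2\qquad\text{for all }\sigma_0\in\mathcal C\setminus\{0\}.$$

*Step 4: return to Algorithm 1.* By (5) and (7), $s_k$ lies within distance $L$ of $\mathcal C$ for $k\ge1$. Lemma III.1 and Step 1 therefore give $k_0$ and $C_0$ with the following property. If $k\ge k_0$ and $\|s_k\|>C_0L$, then the increment of $\log\|s\|$ over the next block of length $\zeta$ is uniformly bounded and has conditional mean at least 1.

Start at $k_1\ge k_0$ with $\|s_{k_1}\|>C_0L\exp(\Delta)$. If the norm at the end of a block is ever at most $C_0L$, replace all later increments by 1. By Azuma's inequality and a union bound, the first $l$ increments sum to at least $l/2-\Delta$ for all $l$, with probability tending to one as $\Delta\to\infty$. On this event no replacement occurs, and $\|s_k\|$ grows exponentially. Lemma IV.3 provides such a start with positive probability, for every $\Delta$.

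Now let $h=0$, so that $L=0$. The hypothesis on $\hat x$ gives $s_1\ne0$. The kernel argument of Step 1, with $\gamma_k/\beta_k<1$ in place of $\gamma$, then gives $s_k\ne0$ for all $k$. So every $\Delta$ is admissible at $k_1=k_0$, and $\|s_k\|$ grows exponentially almost surely.

Finally, by (12), the inequality $\|x_{k+2}-\hat x\|\ge c\|s_k\|-C$ has conditional probability at least $\min_ip_i^2$ for every large $k$. By the conditional Borel-Cantelli lemma, it almost surely holds infinitely often. ∎

## V. Gaussian matrices

The synthetic experiments in [1] use matrices with independent standard normal entries. For such matrices and row-norm sampling,
$$\mathbb E\sum_i\frac1{p_i}=m^2+\frac{2m(m-1)}{n-2}.$$
For the sizes $700\times700$ and $500\times784$ used there, the excess over $m^2$ is about $1402$ and $638$. Condition (16) only needs an excess above $700.25$ and $500.25$, respectively.

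For $n>2m$ this expectation no longer reaches the bound in (16), and we need the exact threshold. We first rewrite it as a competition between the imbalance of $p$ and the coupling of the rows. Let
$$\omega_\eta(x,y)=\frac{\frac14+\eta\kappa_\eta(x,y)}{x+y}.$$
Multiplying by $x+y$ and using (8) verifies the identity
$$xy\,\kappa_\eta(x,y)=\frac{x+y}4+\eta-(x-y)^2\omega_\eta(x,y).\tag{17}$$
For a positive definite matrix $G$ with eigenvalues $x_a$, put
$$\Omega_{\eta,G}(Z)=\sum_{a,b}\omega_\eta(x_a,x_b)Z_{ab}^2,$$
where the entries of $Z$ are taken in an orthonormal eigenbasis of $G$.

**Lemma V.1.** Let the rows be independent and $G_{ij}=\sqrt{p_ip_j}\langle u_i,u_j\rangle$. Then $\nu<\nu_c$ if and only if some $\Phi=\operatorname{Diag}(\varphi)$ satisfies
$$\sum_i\Big(\eta-\frac{p_i}2\Big)\varphi_i^2>\Omega_{\eta,G}(G\Phi-\Phi G).$$

*Proof.* Let $U$ have rows $\sqrt{p_i}\,u_i^\top$. Then $M=U^\top U$, $G=UU^\top$ and $Q_\varphi=U^\top\Phi U$. In singular bases of $U$ we have $(Q_\varphi)_{ab}=\sqrt{\mu_a\mu_b}\,\Phi_{ab}$. By (17),
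$$\langle Q_\varphi,\mathcal KQ_\varphi\rangle=\tfrac12\operatorname{tr}(G\Phi^2)+\eta\operatorname{tr}\Phi^2-\Omega_{\eta,G}(G\Phi-\Phi G).$$
By (10), $\rho>1$ means that this exceeds $\sum_ip_i\varphi_i^2=\operatorname{tr}(G\Phi^2)$ for some $\varphi$. ∎

**Lemma V.2.** Let $x,y$ be independent copies of a positive random variable with mean 1 and finitely many values. Then
$$\mathbb E\big[(x-y)^2\omega_{1/2}(x,y)\big]\le\tfrac{13}8\operatorname{Var}x .$$

*Proof.* Put $\Theta(x,y)=xy\,\kappa_{1/2}(x,y)$. By (17), the left side equals $1-\mathbb E\Theta(x,y)$. By (9), $\Theta$ is a positive semidefinite kernel, and $\Theta(1,1)=1$. Hence $\mathbb E\Theta(x,y)\ge2\mathbb E\Theta(x,1)-1$. Finally,
$$\Theta(x,1)=\frac{x(3x+1)}{3x^2+1}=1+\frac{x-1}4-\frac34\cdot\frac{1+x}{1+3x^2}\,(x-1)^2,$$
and $\frac{1+x}{1+3x^2}\le\frac{13}{12}$ because $39x^2-12x+1>0$. ∎

**Theorem V.3.** Let $A$ have independent standard normal entries, and consider the method of [1], that is, row-norm sampling with $\nu=m$. Fix $\varepsilon\in(0,1)$, and let $m\to\infty$ with $n=n(m)\ge2$. With probability tending to one over $A$, the following hold.

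(a) If $n\le m-3\sqrt{m\log m}$, then $m\ge\bar\nu$. The method converges at the rate $\mathcal O(1/k^2)$ for every 1-strongly convex $f$.

(b) If $m\le n\le(16-\varepsilon)m^2\log m$, then $m<\nu_c$. The mean square error grows exponentially for every $f$ of the form (3) and every non-exceptional $b$.

(c) If $n\ge(16+\varepsilon)m^2\log m$, then $m>\nu_c$, and Theorem IV.4(a) applies.

*Proof.* All estimates below are meant in probability. We use two published bounds. The first is $\mathbb P(\chi^2_d\le d-2\sqrt{dt})\le \exp(-t)$ [19]. The second says that, for $m\le n$, all singular values of $A$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ [20].

(a) Let $A_{-i}$ be $A$ without row $i$. By rotation invariance, $1/\langle u_i,(A_{-i}^\top A_{-i})^{-1}u_i\rangle$ has law $\chi^2_{m-n}$ and is independent of $a_i$. By the Sherman-Morrison formula,
$$\frac{\|A\|_F^2}{\ell_i}=\frac1{\langle u_i,(A_{-i}^\top A_{-i})^{-1}u_i\rangle}+\|a_i\|^2\sim\chi_m^2 .$$
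A union bound shows that all these variables exceed $m-\frac52\sqrt{m\log m}$. Also $\|A\|_F^2\le m(n+\frac12\sqrt{m\log m})$. Hence $\bar\nu\le\max_i\ell_i\le m$.

For (b) and (c), the rows are almost surely independent. Put $X_i=\|a_i\|^2/n-1$, let $\bar X$ be the average of the $X_i$, and put
$$\xi_i=mp_i-1=\frac{X_i-\bar X}{1+\bar X},\qquad\alpha=\frac mn .$$
The $X_i$ are independent and centered, with $\mathbb EX_i^2=2/n$, $\mathbb EX_i^3=8/n^2$, $\mathbb EX_i^4=\mathcal O(n^{-2})$ and $\mathbb EX_i^6=\mathcal O(n^{-3})$. These moments give $\bar X=\mathcal O((mn)^{-1/2})$ and
$$\max_i|\xi_i|=o(1),\qquad\|\xi\|^2=(2+o(1))\alpha,\qquad\sum_i\xi_i^3=\mathcal O\big(m^{1/2}n^{-3/2}\big).\tag{18}$$
For $n\ge m^2$ we also have
$$\min_i\xi_i=-(2+o(1))\sqrt{(\log m)/n}.\tag{19}$$
The lower bound on the minimum follows from the $\chi^2$ tail bound. The upper bound follows from independence and the Berry-Esseen theorem, whose error $\mathcal O(1/m)$ is negligible against the normal tail at $(1-\delta)\sqrt{2\log m}$ for fixed $\delta>0$.

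(c) By (19), $\min_i\xi_i>-1/(2m+1)$. Thus $\max_i\ell_i=\max_i1/p_i<m+\frac12$, and Theorem IV.5 applies.

(b) First let $n\le\frac32m$. Since $\sum_i\xi_i=0$, (18) gives
$$\sum_i\frac1{p_i}=m^2+m\sum_i\frac{\xi_i^2}{1+\xi_i}\ge m^2+\big(\tfrac43-o(1)\big)m,$$
so (16) holds.

From now on let $n>\frac32m$. The matrix $H=(\langle u_i,u_j\rangle)_{ij}$ is independent of $X$, and $mG=DHD$ with $D=\operatorname{Diag}(\sqrt{1+\xi_i})$. The spectra of $mG$ and $H$ lie in $[\frac1{40},4]$, and $\|mG-H\|_2=o(1)$. Define a positive semidefinite matrix $W$, which depends only on $H$, by
$$\varphi^\top W\varphi=\Omega_{1/2,H}(H\Phi-\Phi H).$$
Note that $W\mathbf 1=0$. Since $\omega_\eta(x/m,y/m)=m\,\omega_{m\eta}(x,y)$, we have
$$m\,\Omega_{\eta,G}(G\Phi-\Phi G)=\Omega_{m\eta,\,mG}\big(D(H\Phi-\Phi H)D\big)=(1+o(1))\,\varphi^\top W\varphi,\tag{20}$$
uniformly in $\varphi$.

To justify the last step, note that $\omega_{m\eta}\to\omega_{1/2}$ uniformly on $[\frac1{40},4]^2$, where $\omega_{1/2}$ is continuous and positive. Approximating $\omega_{1/2}$ by polynomials shows that $|\Omega_{m\eta,mG}(Z)-\Omega_{1/2,H}(Z)|\le o(1)\|Z\|_F^2$. Both forms are comparable to $\|Z\|_F^2$, and $\|D-I\|_2=o(1)$. This proves (20).

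We have $m\eta-\frac12\ge-\frac1{4m}$. By Lemma V.1 and (20), it therefore suffices to find $\varphi$ with
$$J(\varphi):=-\frac{\|\varphi\|^2}{4m}-\frac12\sum_i\xi_i\varphi_i^2-(1+o(1))\,\varphi^\top W\varphi>0 .$$

We need two bounds on $W$. Let $\alpha_i=\sum_{j\ne i}H_{ij}^2$. Given $u_i$, the variables $nH_{ij}^2$ with $j\ne i$ are independent, with mean 1 and bounded fourth moment. A fourth moment bound and a union bound give $\max_i\alpha_i\le(1+o(1))\alpha$. Hence
$$\varphi^\top W\varphi\le C\sum_{i,j}H_{ij}^2(\varphi_i-\varphi_j)^2\le C\alpha\|\varphi\|^2.$$
The spectral measure of $H$ at $\mathbf e_i$ has mean $H_{ii}=1$ and variance $\alpha_i$, and $W_{ii}$ is the expectation in Lemma V.2 for this measure. Therefore
$$\|W\|_2\le C\alpha,\qquad\max_iW_{ii}\le\big(\tfrac{13}8+o(1)\big)\alpha.\tag{21}$$

*The range $\frac32m<n\le m^2$.* Given $H$, the variable $X^\top WX$ has mean $\frac2n\operatorname{tr}W\le(\frac{13}4+o(1))\alpha^2$. Its variance is at most $Cn^{-2}\|W\|_F^2\le C\alpha^4/m$. As $W\mathbf 1=0$, it follows that $\xi^\top W\xi\le(\frac{13}4+o(1))\alpha^2$.

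Take $\varphi=\mathbf 1-\xi/(4\alpha)$. In this range $m\alpha\ge1$ and, by (18), $\sum_i\xi_i^3=o(\alpha^2)$. Thus
$$J(\varphi)=-\frac14-\frac{\|\xi\|^2}{64m\alpha^2}+\frac{\|\xi\|^2}{4\alpha}-\frac{\xi^\top W\xi}{16\alpha^2}+o(1)\ \ge\ -\frac14-\frac1{32}+\frac12-\frac{13}{64}-o(1)=\frac1{64}-o(1).$$

*The range $m^2<n\le(16-\varepsilon)m^2\log m$.* Take $\varphi=\mathbf e_i$, where $\xi_i$ is minimal. Since $\alpha\le n^{-1/2}$, (19) and (21) give
$$J(\mathbf e_i)\ge(1-o(1))\sqrt{\frac{\log m}n}-\frac1{4m}\ \ge\ \frac1m\Big(\frac{1-o(1)}{\sqrt{16-\varepsilon}}-\frac14\Big)>0 .$$
This completes the proof. ∎

**Remark V.4.** Part (b) concerns the expectation as $k\to\infty$, which is the quantity bounded in [1]. It does not assert that a typical run on a Gaussian matrix diverges. It is therefore compatible with the convergent runs reported there.

## VI. Conclusions

The mean square stability of ARBK is decided by one number $\nu_c$, which depends only on the directions of the rows and on the sampling probabilities. The choice $\nu=m$ is safe for uniform sampling, but for independent rows its margin is exactly $\frac12$. Over a wide range of dimensions, the fluctuations of Gaussian row norms already use up this margin. Uniform sampling, or any $\nu\ge\bar\nu$, restores the accelerated rate.

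Two cases remain open. We have not treated $\nu=\nu_c$. For $h\ne0$ and $\nu_c<\nu<\bar\nu$, we have proved boundedness but not convergence.
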